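# Structural changes at degenerate contact points for optimal control problems with a second-order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary points of optimal control problems with a continuous vector control and one regular state constraint of second order, under the strengthened Legendre–Clebsch condition and without strict complementarity. To each contact time in $(0,T)$ we attach an index $k$. On a boundary arc, $k$ is the order of vanishing of the density of the multiplier. If $k$ is finite, small and sufficiently smooth perturbations produce at most $2+\lfloor k/2\rfloor$ touch points and boundary arcs near this time, and their succession obeys an explicit rule. For $C^\infty$ data the rule is exact: unless the contact is a reducible touch point, every nonempty succession that it allows is produced by arbitrarily small time-dependent perturbations. For finite-dimensional analytic families, the number of junctions is locally bounded whatever the index, and the structure changes finitely many times along a continuous, locally unique homotopy path.

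## 1 Introduction

A state constraint is of second order when it must be differentiated twice before the control appears [6]. Its contact set may contain both isolated touch points and boundary arcs. Their succession, called the structure of the trajectory, is an input of the shooting algorithm and of recent multiple-arc methods such as [15]. A homotopy method therefore needs to know which structures can follow a given one when the data vary.

The shooting approach to sensitivity [3, 5, 11] works with finitely many junctions, strict complementarity on boundary arcs, and reducible touch points. Changes of structure were analyzed by Bonnans and Hermant [4] for first-order constraints, and by Hermant [10] for second-order constraints with a scalar control. The latter paper, which is our starting point, has two structural theorems.

- A regular boundary arc persists if the density of the multiplier is uniformly positive on it [10, Th. 3.1].
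- An essential nonreducible touch point gives one touch point or one boundary arc if a certain number $\bar\lambda$ is negative. It gives one or two touch points if $\bar\lambda$ is positive [10, Th. 4.4].

No conclusion is obtained when the density has a zero, or when $\bar\lambda=0$ (see [10, Rem. 4.5]). Finiteness of the structure, and of the number of its changes along a homotopy, are hypotheses in [10]. We know of no later work describing these degenerate cases.

We treat them by means of a sequence of functions $\lambda_0,\lambda_1,\dots$ computed from the data, where $\lambda_0$ is a positive multiple of $\bar\lambda$. Let $\lambda_k$ be the first one that does not vanish at a contact time $\tau\in(0,T)$. Suppose that a nearby stationary point, for a sufficiently smooth perturbation, has $N\ge1$ contact components near $\tau$. Let $e_-$ (resp. $e_+$) equal $1$ if the first (resp. last) of them is an arc, and $0$ otherwise. Under the regularity and Legendre–Clebsch assumptions of [10], and for a control of any dimension, we prove that
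$$2N-4+e_-+e_+\le k .$$
In case of equality, the last component is a touch point if $\lambda_k>0$ and an arc if $\lambda_k<0$ (Theorem 3.1). The two theorems of [10] are the case $k=0$.

We then prove the converse for every $C^\infty$ problem and every such $\tau$ other than a reducible touch point. The only further restriction on a nonempty structure is that boundary arcs adjacent to $\tau$ survive. All remaining structures are produced by small time-dependent perturbations (Theorem 4.1). In particular, uniform strict complementarity is necessary, as well as sufficient, for the stability of a regular boundary arc under such perturbations.

The upper bound rests on a Rolle-type argument along a chain of Lie derivatives. This idea, and the use of Noetherianity to close the chain for analytic data, go back at least to Sussmann's bound on bang-bang switchings [14]. See also [1] for the finiteness of switch points of geodesics along an analytic obstacle. The difficulty here is that the chain contains an unknown measure and nondifferentiable error terms, while neighboring interior arcs may have unrelated lengths. The converse uses a polynomial solution of the obstacle problem for a linear beam, a classical model studied for instance in [2, 7].

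Section 2 gives the framework and defines the index. The restrictions on the structure are proved in section 3 and their sharpness in section 4. Section 5 applies the method to analytic homotopies, and section 6 contains remarks.

## 2 Preliminaries

Consider the problem
$$
(\mathcal P)\qquad \min\ \int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,T],
$$
where $u\in L^\infty(0,T;\mathbb R^m)$, $y\in W^{1,\infty}(0,T;\mathbb R^n)$, and $g$ is scalar. Time-dependent data are covered by adjoining $t$ to the state. The standing assumptions are the following.

**(A0)** The data are *of class* $r$, for some $r\in\{0,1,\dots,\infty\}$. This means that $\ell,\phi,f$ are $C^{r+3}$ and $g$ is $C^{r+4}$, with locally Lipschitz derivatives of highest order if $r<\infty$. Moreover $g_yf_u\equiv0$.

**(A1)** $g(y_0)<0$.

We set $g^{(1)}(y):=g_y(y)f(u,y)$ and $g^{(2)}(u,y):=g^{(1)}_y(y)f(u,y)$.

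**Notation.** For a feasible trajectory, let $x(t):=-g(y(t))\ge0$, and let $I:=\{x=0\}$ be the contact set. A *touch point* is an isolated point of $I$, and a *boundary arc* is a component of $I$ of positive length. Touch points and endpoints of boundary arcs are *junction times*. A bar refers to the reference trajectory. We write $J_\delta(\tau):=(\tau-\delta,\tau+\delta)$. Vector fields act on functions as derivations.

The right side of $\tau\in\bar I$ is *active* if $\bar x=0$ on some interval $(\tau,\tau+\delta)$, and *free* if $\bar x>0$ on such an interval. The same terms apply to the left side. A boundary arc contained in $(0,T)$ is *regular* if the outer sides of its endpoints are free.

Let $J\subset(0,T)$ be an open interval such that $I\cap J$ has finitely many components. The *word* of the trajectory on $J$ lists them from left to right, with $\mathsf T$ for a point and $\mathsf B$ for an interval. For a word $W$ with $N\ge1$ letters, let $e_-$ (resp. $e_+$) be $1$ if its first (resp. last) letter is $\mathsf B$, and $0$ otherwise. Its *degree* and *sign* are
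$$d(W):=2N-4+e_-+e_+,\qquad \sigma(W):=(-1)^{e_+}.$$
Thus $d(\mathsf T)=-2$, $d(\mathsf B)=d(\mathsf{TT})=0$, and all other nonempty words have positive degree.

**Optimality conditions.** Let $H:=\ell+pf$. A feasible trajectory is a *stationary point* if there are right-continuous functions $p,\eta$ of bounded variation, with $p(T)=\phi_y(y(T))$ and $\eta(T)=0$, such that
$$-dp=H_y\,dt+g_y\,d\eta,\qquad H_u=0\ \text{ a.e.},\tag{1}$$
and $d\eta$ is a nonnegative measure carried by $I$. A touch point $\tau$ is *essential* if $d\eta(\{\tau\})>0$. When $u$ is continuous, it is *reducible* if $\ddot x(\tau)>0$.

**Alternative formulation.** As in [9, 10, 12], put
$$\theta(t):=\int_{[0,T]}(s-t)_+\,d\eta(s),\qquad q:=p+\eta g_y-\theta g^{(1)}_y,\qquad \tilde H:=\ell+qf+\theta g^{(2)} .$$
Along a trajectory, $\frac{d}{dt}g_y=g^{(1)}_y-g_yf_y$ and $\frac d{dt}g^{(1)}_y=g^{(2)}_y-g^{(1)}_yf_y$. Since $\dot\theta=\eta$, it follows that (1) is equivalent to
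$$-\dot q=\tilde H_y,\qquad \tilde H_u=0 .\tag{2}$$
This computation is local in time. It holds for any $\eta$ of bounded variation and any primitive $\theta$ of $\eta$. We write $z:=(u,y,q,\theta)$.

**Assumptions.** The reference stationary point $(\bar u,\bar y)$ will satisfy:

**(A2)** $g^{(2)}_u(\bar u(t),\bar y(t))\ne0$ for all $t\in\bar I$.

**(A3)** $\bar u$ is continuous, and $\tilde H_{uu}(\bar z(t))$ is positive definite for all $t\in[0,T]$.

**Perturbed problems.** A *stable extension of class $r$* is a family $(\mathcal P^\mu)$, with $\mu$ in an open subset of a Banach space, such that $(\mathcal P^{\bar\mu})=(\mathcal P)$, the data satisfy (A0) jointly in $(u,y,\mu)$, and $y_0^\mu$ is continuous. The extensions of [10, Def. 2.4] are of class $0$. A stationary point $(u,y)$ of $(\mathcal P^\mu)$ is *$\rho$-close* if $\|\mu-\bar\mu\|+\|u-\bar u\|_\infty<\rho$.

For $m=1$, the convergence of multipliers below is [9, Prop. 4.4]. We include a proof for any $m$.

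**Lemma 2.1.** *Assume (A2)–(A3). Let $(u_i,y_i)$ be stationary points of $(\mathcal P^{\mu_i})$, with $\mu_i\to\bar\mu$ and $\|u_i-\bar u\|_\infty\to0$. For any choice of multipliers, $d\eta_i$ is bounded and converges weakly-$*$ to $d\bar\eta$. For large $i$, $z_i$ has a Lipschitz representative, and $z_i\to\bar z$ uniformly.*

*Proof.* Let $d\nu$ be a signed measure carried by $\bar I$, and let $\theta(t)=\int(s-t)_+d\nu(s)$ for $t\in\mathbb R$. Suppose that, along $(\bar u,\bar y)$,
$$-\dot q=qf_y+\theta g^{(2)}_y,\qquad q(T)=0,\qquad qf_u+\theta g_u^{(2)}=0 .\tag{3}$$
We claim that $d\nu=0$. Otherwise let $t^*$ be the maximum of its support, which is positive by (A1). Both $\theta$ and $q$ vanish from $t^*$ on. Near $t^*$, (A2) gives $|\theta|\le C|q|$, so by Gronwall's lemma they also vanish just before $t^*$. Hence $d\nu=\ddot\theta$ vanishes near $t^*$, a contradiction.

By Gronwall's lemma, $y_i\to\bar y$ uniformly. If the masses of $d\eta_i$ were unbounded, dividing (2) by them and passing to the limit along a subsequence would give a probability measure on $\bar I$ satisfying (3). So they are bounded. Every weak-$*$ cluster point is a multiplier of $(\bar u,\bar y)$, and its difference with $d\bar\eta$ satisfies (3). Thus $d\eta_i\to d\bar\eta$ weakly-$*$.

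The equi-Lipschitz functions $\theta_i$ then converge uniformly, and so do the $q_i$. Finally, by (A3) and the implicit function theorem, $\tilde H_u=0$ expresses $u_i$, locally in time, as a $C^1$ function of $(y_i,q_i,\theta_i,\mu_i)$. ∎

**Index of a contact point.** Where $\tilde H_{uu}$ is positive definite, define two vector fields in the variable $z$:
$$A:=\big(-\tilde H_{uu}^{-1}(\tilde H_{uy}f-f_u^\top\tilde H_y^\top),\ f,\ -\tilde H_y,\ 0\big),\qquad E:=\big(-\tilde H_{uu}^{-1}(g^{(2)}_u)^\top,\ 0,\ 0,\ 1\big).$$
They satisfy $A\tilde H_u=E\tilde H_u=0$. Differentiating $\tilde H_u=0$ shows that $\dot z=A+\eta E$ along the stationary points of Lemma 2.1. Where in addition $g_u^{(2)}\neq0$, set
$$a:=-Eg^{(2)}=g_u^{(2)}\tilde H_{uu}^{-1}(g^{(2)}_u)^\top>0,\qquad b:=-\frac{Ag^{(2)}}{a},\qquad F:=A-bE,$$
$$\lambda_0:=Fb,\qquad\lambda_{j+1}:=F\lambda_j .$$
Since $g_u^{(2)}=g_y^{(1)}f_u$, the objects $A,E,a,b,F$ are $C^{r+1}$ with locally Lipschitz derivatives. Hence, for $j\le r$, $\lambda_j$ is $C^{r-j}$ and locally Lipschitz. For an extension this holds jointly in $(z,\mu)$, and we omit $\mu$ from the notation.

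We have $Fg=g^{(1)}$, $Fg^{(1)}=g^{(2)}$ and $Fg^{(2)}=0$. With $v:=\eta+b(z)$, we obtain near the contact set
$$\dot z=F+vE,\qquad x^{(3)}=av,\qquad dv=(\lambda_0+v\,Eb)\,dt+d\eta,\tag{4}$$
$$\tfrac{d}{dt}\lambda_j(z)=\lambda_{j+1}+v\,E\lambda_j\qquad(j<r).\tag{5}$$
Inside a boundary arc $v=0$. There $d\eta$ has density $-\lambda_0(z)$, and the $j$th derivative of this density is $-\lambda_j(z)$. We extend the density to the closed arc by continuity. For $m=1$, differentiating $x^{(3)}=av$ shows that the number $\bar\lambda$ of [10, (58)] equals $(a\lambda_0)(\bar z(\tau))$.

**Definition 2.2.** The *index* $k(\tau)$ of $\tau\in\bar I\cap(0,T)$ is the least $k\le r$ such that $\lambda_k(\bar z(\tau))\ne0$, if there is one. The sign of this number is denoted by $\sigma(\tau)$. If $r=\infty$ and there is no such $k$, then $k(\tau):=\infty$.

A nonempty word $W$ is *admissible* at $\tau$ if
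$$d(W)<k(\tau),\qquad\text{or}\qquad d(W)=k(\tau)\ \text{ and }\ \sigma(W)=\sigma(\tau).$$
A word is *compatible* with $\tau$ if it begins with $\mathsf B$ whenever the left side of $\tau$ is active, and ends with $\mathsf B$ whenever the right side is active.

## 3 Structure near contact points of finite index

We first state the restrictions that a finite index imposes on nearby stationary points.

**Theorem 3.1.** *Let $(\bar u,\bar y)$ be a stationary point satisfying (A2)–(A3), and let $\tau\in\bar I\cap(0,T)$ have finite index $k$. Then each side of $\tau$ is active or free. Moreover, given a stable extension of class $k$ and a small enough $\delta>0$, there is $\rho>0$ such that every $\rho$-close stationary point has the following properties.*

*(i) Its contact set has at most $2+\lfloor k/2\rfloor$ components in $J_\delta(\tau)$, and its word $W$ on $J_\delta(\tau)$ is empty or admissible at $\tau$.*

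*(ii) $W$ is compatible with $\tau$, and is nonempty if $\tau\in\operatorname{supp}d\bar\eta$.*

**Corollary 3.2.** *Assume (A2)–(A3), and consider a stable extension of class $r$. Let $[\tau_{en},\tau_{ex}]\subset(0,T)$ be a boundary arc of $(\bar u,\bar y)$ whose points all have finite index at most $r$. Then the set $\mathcal Z$ of zeros of the density of $d\bar\eta$ on this closed arc is finite. For small $\delta$, the contact set of every close enough stationary point has at most*
$$1+\sum_{\tau\in\mathcal Z}\lceil k(\tau)/2\rceil\tag{6}$$
*components in $(\tau_{en}-\delta,\tau_{ex}+\delta)$.*

The proofs use only the form of (4)–(5), which we now isolate. Fix an integer $k\ge0$ and a constant $M\geq1$. On a bounded open interval $J$, consider:

- a nonnegative function $x\in W^{3,\infty}(J)$, with zero set $K\subset J$;
- a nonnegative measure $d\eta$ carried by $K$;
- a right-continuous function $v$ of bounded variation, and Lipschitz functions $a,h_0,\dots,h_k$.

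We assume that
$$
\begin{aligned}
&x^{(3)}=av,\qquad M^{-1}\le a\le M,\qquad|\dot a|\le M,\\
&dv=(h_0+\varphi_0)\,dt+d\eta,\qquad \dot h_{j-1}=h_j+\varphi_j\quad(1\le j\le k),\\
&|\varphi_j|\le M|v|\quad(0\le j\le k),\qquad|\dot h_k|\le M\Big(|v|+\sum_{j=0}^k|h_j|\Big).
\end{aligned}\tag{7}
$$

**Proposition 3.3.** *There is $L>0$, depending only on $k$ and $M$, with the following property. If (7) holds and $|J|\le L$, then $K$ has finitely many components. If $K\neq\emptyset$, its word satisfies $d(W)\le k$. If $d(W)=k$, then $\sigma(W)h_k(t)\ge0$ for some $t\in J$.*

A *gap* is a component $G=(\alpha,\beta)$ of $J\setminus K$ with $\alpha,\beta\in K$. We set $V_G:=\sup_G|v|$. Since $x$ and $\dot x$ vanish at both ends of $G$, we have $V_G>0$. The next lemma shows that $v$ changes sign upward in every gap, with an amplitude comparable to $V_G$.

**Lemma 3.4.** *There are $\gamma,L_0>0$, depending only on $k$ and $M$, such that under (7) every gap $G$ of length at most $L_0$ contains points $t^-<t^+$ with*
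$$v(t^-)\le-\gamma V_G,\qquad v(t^+)\ge\gamma V_G .$$

*Proof.* We begin with an elementary fact. Let $X\ge0$ be a nonzero $C^3$ function on $[0,1]$, with $X=X'=0$ at both ends. Then
$$X'''(s^-)<0<X'''(s^+)\quad\text{for some }0<s^-<s^+<1 .\tag{8}$$
Indeed, $X''$ is nonnegative at both ends. It has zero integral and is not identically zero, so it is negative at an interior point. The mean value theorem gives (8).

Suppose the lemma is false. Take a sequence of systems (7) and gaps $(\alpha,\alpha+l)$ for which it fails with $\gamma=L_0=1/i$. We omit the index $i$. The function $v$ is Lipschitz in the gap. Define
$$Y(s)=(Y_0,\dots,Y_{k+1})(s):=R^{-1}\,(v,\ lh_0,\ \dots,\ l^{k+1}h_k)(\alpha+ls),\qquad0<s<1,$$
with $R>0$ such that $\sup|Y|=1$. By (7),
$$Y_j'=Y_{j+1}+O(l)\quad(j\le k),\qquad Y_{k+1}'=O(l).$$
Along a subsequence, $Y$ therefore converges uniformly to $(\pi,\pi',\dots,\pi^{(k+1)})$, where $\pi$ is a polynomial. The normalization gives $\pi\ne0$.

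The functions $X(s):=x(\alpha+ls)/(a(\alpha)l^3R)$ are nonnegative, satisfy $X=X'=0$ at both ends, and have $X'''\to\pi$ uniformly. As $X''$ has a zero, a further subsequence converges in $C^3([0,1])$. Applying (8) to the limit gives $\pi(s^-)<0<\pi(s^+)$. Since $Y_0\to\pi$ and $\sup|Y_0|\le1$, the conclusion of the lemma holds for large $i$ with a fixed $\gamma>0$. This is a contradiction. ∎

*Proof of Proposition 3.3.* Choose $L$ such that
$$L\le\min\{L_0,\ 1/2,\ \gamma/(2M)\},\qquad (k+1)LM(1+1/\gamma)<1 .$$
If there is no gap, then $K$ is empty, or $W=\mathsf T$, or $W=\mathsf B$. In the last case $h_0\,dt=-d\eta\le0$ inside the arc. The conclusion holds in all three cases, so we assume that there is a gap.

We say that a function $h$ *alternates* at $t_1<\dots<t_D$, with final sign $\sigma_D$, if there are alternating signs $\sigma_1,\dots,\sigma_D$ such that the numbers $\xi_i:=\sigma_ih(t_i)$ are nonnegative and
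$$\xi_i+\xi_{i+1}>0,\qquad \gamma\|v\|_{L^\infty(t_i,t_{i+1})}\le\xi_i+\xi_{i+1}\qquad(1\le i<D).\tag{9}$$

*Step 1: $v$ alternates.* The derivative of a Lipschitz function vanishes a.e. on its zero set. Applying this three times gives $v=0$ a.e. on $K$.

Suppose first that there are finitely many gaps. In each gap take the points $t^-,t^+$ of Lemma 3.4, with signs $-$ and $+$. If $W$ begins with $\mathsf B$, add an interior point of the first arc, with sign $+$. If $W$ ends with $\mathsf B$, add an interior point of the last arc, with sign $-$. At the added points $v=0$. Then $v$ alternates at $D=d(W)+2$ points, with final sign $\sigma(W)$.

Suppose now that there are infinitely many gaps. Each gap $G$ contributes at least $2\gamma V_G$ to the variation of $v$, so $\sum_GV_G<\infty$. We can thus select $k+2$ gaps with the largest values of $V_G$, and take their points $t^\pm$. Between two consecutive selected gaps $G,G'$, we have $|v|\le\min(V_G,V_{G'})$ a.e. Hence $v$ alternates at $D=2k+4$ points.

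In both cases, whenever $\sigma_{i+1}=+1$, the interval $[t_i,t_{i+1}]$ lies in a gap.

*Step 2: alternation passes along the chain.* Put $h_{-1}:=v$. Let $0\le j\le k$, and suppose that $h_{j-1}$ alternates at $D'\ge2$ points $t_i$, which are those of Step 1 if $j=0$. Then
$$\xi_i+\xi_{i+1}=\sigma_{i+1}\big(h_{j-1}(t_{i+1})-h_{j-1}(t_i)\big)\le\sigma_{i+1}\int_{t_i}^{t_{i+1}}(h_j+\varphi_j)\,dt .$$
For $j\ge1$ this is an equality. For $j=0$ we have dropped the term $\sigma_{i+1}d\eta((t_i,t_{i+1}])$, which is zero if $\sigma_{i+1}=1$ and nonpositive otherwise.

By (7) and (9), the integral of $|\varphi_j|$ is at most $ML\gamma^{-1}(\xi_i+\xi_{i+1})\le\frac12(\xi_i+\xi_{i+1})$. Hence there is $t_i'\in(t_i,t_{i+1})$ such that
$$\xi_i':=\sigma_{i+1}h_j(t_i')\ \ge\ \frac{\xi_i+\xi_{i+1}}{2L}\ \ge\ \xi_i+\xi_{i+1}\ >0 .\tag{10}$$
In particular $\xi_i'\ge\gamma\|v\|_{L^\infty(t_i,t_{i+1})}$. Since $(t_i',t'_{i+1})\subset(t_i,t_{i+2})$, the new points satisfy (9). Thus $h_j$ alternates at $D'-1$ points, with nonzero values and the same final sign.

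*Step 3: conclusion.* Suppose that $D\ge k+3$, and let $S$ be the convex hull of the points of Step 1. By Step 2, each of $h_0,\dots,h_k$ takes both signs on $S$, and so has a zero there. By (10) with $j=0$,
$$\gamma\|v\|_{L^\infty(S)}\le\|h_0\|_{L^\infty(S)} .$$
Put $\Sigma:=\sum_j\|h_j\|_{L^\infty(S)}>0$. Then (7) gives $|\dot h_j|\le M(1+1/\gamma)\Sigma$ a.e. on $S$, for all $j\le k$. Integrating from the zeros, we obtain
$$\Sigma\le(k+1)LM(1+1/\gamma)\,\Sigma<\Sigma,$$
which is impossible.

Therefore $D\le k+2$. So the number of gaps is finite and $d(W)\le k$. If $d(W)=k$, then $k+1$ applications of Step 2 give a point where $\sigma(W)h_k>0$. ∎

*Proof of Theorem 3.1.* Choose a ball around $(\bar z(\tau),\bar\mu)$ on which:

- $F,E,a,b,\lambda_0,\dots,\lambda_k$ are bounded and Lipschitz;
- $a$ and $\sigma(\tau)\lambda_k$ are bounded below by a positive constant.

By Lemma 2.1, there are $\delta_1,\rho_1>0$ such that, for all $\rho_1$-close stationary points, $(z(t),\mu)$ stays in this ball on $J_{\delta_1}(\tau)$ and $\eta$ is uniformly bounded. Then $v$ and $\dot z$ are uniformly bounded on this interval.

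Set $h_j:=\lambda_j(z)$. By (4)–(5), system (7) holds with a common constant $M$. Its last inequality holds because $\dot h_k$ is bounded and $|h_k|$ is bounded below. For $\delta\le\min(\delta_1,L/2)$, Proposition 3.3 shows that $W$ is empty or admissible. Since $2N-4\le d(W)\le k$, this proves (i). Applied to $(\bar u,\bar y)$ itself, (i) shows that each side of $\tau$ is active or free.

By weak-$*$ convergence, an open interval meeting $\operatorname{supp}d\bar\eta$ meets the contact set of every close enough stationary point. This gives the second assertion of (ii). It also yields the following fact.

$(*)$ *If $t^*$ is interior to a boundary arc of $(\bar u,\bar y)$ and $\lambda_0(\bar z(t^*))<0$, then a fixed neighborhood of $t^*$ lies in the contact set of every close enough stationary point.*

Indeed, the only admissible words at $t^*$ are $\mathsf T$ and $\mathsf B$. By (i), $I\cap J_\epsilon(t^*)$ is therefore connected, for a small fixed $\epsilon$. It meets both $(t^*-\epsilon,t^*-\epsilon/2)$ and $(t^*+\epsilon/2,t^*+\epsilon)$, so it contains $J_{\epsilon/2}(t^*)$.

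Suppose that the right side of $\tau$ is active. There $\lambda_0(\bar z(\cdot))$ is nonpositive, and its first nonzero right derivative at $\tau$ has order $k$. So it is negative at $\tau+\delta$ for all small $\delta$. By $(*)$ at $t^*=\tau+\delta$, the word $W$ ends with $\mathsf B$. The left side is treated in the same way. ∎

*Proof of Corollary 3.2.* Zeros of finite order are isolated, so $\mathcal Z$ is finite. Take intervals $J_\delta(\tau)$ with disjoint closures, for $\tau\in\mathcal Z\cup\{\tau_{en},\tau_{ex}\}$. By $(*)$ and compactness, a neighborhood of the rest of the arc lies in the contact set of every close enough stationary point.

The number of components is thus $1+\sum_\tau(N_\tau-1)$, where $N_\tau$ is the length of the word on $J_\delta(\tau)$. This word begins or ends with $\mathsf B$. Hence $2N_\tau-3\le k(\tau)$, that is, $N_\tau-1\le\lceil k(\tau)/2\rceil$. ∎

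**Remark 3.5.** For $k=0$, the admissible words are $\mathsf T,\mathsf B$ if $\sigma(\tau)=-1$, and $\mathsf T,\mathsf{TT}$ if $\sigma(\tau)=1$. This gives [10, Th. 4.4]. The case $\mathcal Z=\emptyset$ of Corollary 3.2 gives [10, Th. 3.1]. In both cases the perturbed arc satisfies uniform strict complementarity, because its density is $-\lambda_0(z)$ and $z$ is uniformly close to $\bar z$.

## 4 Instability of degenerate contact points

In this section the data are $C^\infty$. Near a reducible touch point, $x$ is strictly convex for all close stationary points, so there is at most one contact. We show that at all other contact points Theorem 3.1 cannot be improved.

Given smooth functions of time $\psi=(\psi_0,\dots,\psi_4)$, let $(\mathcal P_\psi)$ be the problem in which $\ell$, $f$ and $g$ are replaced by
$$\ell+\psi_0(t)g(y)+\psi_1(t)u+\psi_2(t)y,\qquad f+\psi_3(t),\qquad g+\psi_4(t).$$
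The first time derivative of the new constraint is still independent of $u$.

**Theorem 4.1.** *Let $(\bar u,\bar y)$ be a stationary point satisfying (A2)–(A3), and let $\tau\in\bar I\cap(0,T)$ satisfy $g^{(2)}(\bar u(\tau),\bar y(\tau))=0$. If $k(\tau)=\infty$, assume that each side of $\tau$ is active or free. Let $W$ be a nonempty word, admissible at $\tau$ and compatible with $\tau$.*

*Then, for every small enough $\delta>0$, there are functions $\psi^i\to0$ in $C^\infty$, supported in $J_{2\delta}(\tau)$, and stationary points $(u^i,y^i)$ of $(\mathcal P_{\psi^i})$, such that:*

*(i) $u^i\to\bar u$ uniformly, and $(u^i,y^i,p^i,d\eta^i)=(\bar u,\bar y,\bar p,d\bar\eta)$ outside $J_{2\delta}(\tau)$;*

*(ii) the word of $(u^i,y^i)$ on $J_\delta(\tau)$ is $W$, and its junction times in this interval tend to $\tau$;*

*(iii) in $J_\delta(\tau)$, its touch points are reducible and essential, and the density of $d\eta^i$ on its boundary arcs is bounded below by a positive constant depending on $i$.*

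We say that $W$ *occurs at* $\tau$ if, after adjoining time to the state, there are a stable extension of class $\infty$, parameters $\mu_i\to\bar\mu$, and stationary points of $(\mathcal P^{\mu_i})$ with $u^i\to\bar u$ uniformly, such that for each small $\delta$ their word on $J_\delta(\tau)$ is $W$ for all large $i$.

A regular boundary arc is *stable* if, for every such extension and every small $\delta$, all close enough stationary points have word $\mathsf B$ on $(\tau_{en}-\delta,\tau_{ex}+\delta)$.

**Corollary 4.2.** *Assume that the data are $C^\infty$ and that (A2)–(A3) hold. In (i) and (ii), let $\tau\in\bar I\cap(0,T)$ be any contact point other than a reducible touch point.*

*(i) If $k(\tau)<\infty$, a nonempty word occurs at $\tau$ if and only if it is admissible and compatible.*

*(ii) If $k(\tau)=\infty$, then either $\bar I$ has infinitely many components in every neighborhood of $\tau$, or arbitrarily long words occur at $\tau$.*

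*(iii) For every arc as in Corollary 3.2, the bound (6) is attained by arbitrarily small perturbations $(\mathcal P_\psi)$.*

*(iv) A regular boundary arc is stable if and only if the density of $d\bar\eta$ is positive on the closed arc.*

We first solve a polynomial model. Let $W\ne\mathsf T$ have $N\geq1$ letters and degree $d$. Fix a compact set $S\subset\mathbb R$ with word $W$, $\min S=-1$ and $\max S=1$. Denote its gaps by $(\alpha_i,\beta_i)$, $1\le i\le N-1$.

Call $\alpha_1$ a *double end* if $W$ begins with $\mathsf T$, and call $\beta_{N-1}$ a double end if $W$ ends with $\mathsf T$. All other ends of gaps are *triple*. Let $n_i\in\{4,5,6\}$ be the sum of the multiplicities of the two ends of the $i$th gap. Then
$$\sum_{i=1}^{N-1}(n_i-4)=d.\tag{11}$$

**Lemma 4.3.** *For each $\kappa\in\mathbb R$, there are unique polynomials $Q,X_1,\dots,X_{N-1}$, with $\deg Q<d$ (so $Q=0$ if $d=0$), such that*
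$$X_i^{(4)}=P:=\kappa s^d+Q$$
*and $X_i$ vanishes at $\alpha_i$ and $\beta_i$ with at least the assigned multiplicities. If $\sigma(W)\kappa>0$, then:*

*(a) $X_i>0$ on $(\alpha_i,\beta_i)$, and the multiplicities at the ends are exact;*

*(b) $P<0$ on every component of $S$ of positive length. Moreover, $P<0$ on $(-\infty,-1]$ if $W$ begins with $\mathsf B$, and on $[1,\infty)$ if $W$ ends with $\mathsf B$.*

*Proof.* For $W=\mathsf B$ we have $P=\kappa$, and the statement is immediate. Let $N\ge2$. By (11), the conditions form a square linear system of size $d+4(N-1)$.

By Rolle's theorem, $P$ has at least $n_i-4$ distinct zeros in $(\alpha_i,\beta_i)$, hence at least $d$ zeros in all. If $\kappa=0$, this forces $P=0$. Each $X_i$ then has degree at most three and at least four zeros, so it vanishes. This proves existence and uniqueness.

Let $\sigma(W)\kappa>0$. The $d$ zeros just found are simple, and $P$ has no other zero. An additional zero of $X_i$ in $[\alpha_i,\beta_i]$, counted with multiplicity, would give $P$ at least $n_i-3$ zeros in that interval. So the multiplicities are exact, and $X_i$ has a constant sign $\varsigma_i$ in the gap.

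By (8), $\varsigma_iX_i'''$ is negative at some point $s^-$ of the gap and positive at some $s^+>s^-$. It is positive at $\alpha_i$ if this end is triple, and negative at $\beta_i$ if this end is triple. Consequently $\varsigma_iP$ takes:

- a positive value in $(s^-,s^+)$;
- a negative value in $(\alpha_i,s^-)$, if $\alpha_i$ is triple;
- a negative value in $(s^+,\beta_i)$, if $\beta_i$ is triple.

These sign changes account for all the zeros of $P$ in $[\alpha_i,\beta_i]$. Hence $\varsigma_iP$ is negative at triple ends and positive at double ends.

Both ends of $[\beta_i,\alpha_{i+1}]$ are triple, and $P$ has no zero in this interval. Thus all the $\varsigma_i$ are equal. At $\beta_{N-1}$, the sign of $\varsigma_{N-1}P$ is $\sigma(W)$. The sign of $P$ there is that of $\kappa$, because $P$ has no zero in $[\beta_{N-1},\infty)$. So $\varsigma_i=1$ for all $i$, which proves (a). Each set in (b) is joined to a triple end by an interval containing no zero of $P$, and (b) follows. ∎

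*Proof of Theorem 4.1.* We construct a solution near $\tau$ from the model, continue it to a fixed interval, and glue it to the reference solution. Write $k=k(\tau)$ and $\bar a=a(\bar z(\tau))$.

*Step 1: the local problem.* Let $J:=[\tau-2\delta,\tau+2\delta]\subset(0,T)$. Take $\delta$ so small that:

- $g^{(2)}_u\ne0$ along $\bar z$ on $J$;
- each half of $J\setminus\{\tau\}$ is contained in $\bar I$ or disjoint from it;
- the solution $z^b$ of $\dot z=F(z)$, $z(\tau)=\bar z(\tau)$, exists on $J$.

We shall reduce $\delta$ again in Step 3.

The functions $g,g^{(1)},g^{(2)},\tilde H_u$ vanish at $\bar z(\tau)$, and hence along $z^b$. The function $\lambda^b:=\lambda_0(z^b)$ has $j$th derivative $\lambda_j(\bar z(\tau))$ at $\tau$. On an active side, $\bar z=z^b$ and $\lambda^b\le0$.

Let $w$ be a polynomial in $t$. A *local extremal with load $w$* is a pair $(z,v)$ on $J$, with $z$ Lipschitz and $v$ piecewise smooth, such that $\dot z=F+vE$, $\tilde H_u(z)=0$, $x:=-g(y)\ge0$, and
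$$d\nu:=dv-(\lambda_0+v\,Eb+w)\,dt$$
is a nonnegative measure carried by $\{x=0\}$.

For such a pair, set $\eta:=v-b(z)$ and $p:=q-\eta g_y+\theta g_y^{(1)}$. Then $\dot\theta=\eta$ and $d\eta=d\nu+w\,dt$. By the equivalence of (1) and (2),
$$\dot y=f,\qquad-dp=(H_y+wg_y)\,dt+g_y\,d\nu,\qquad H_u=0.\tag{12}$$

We build local extremals, with $z$ continuous, from pieces of two kinds:
$$\dot z=F+vE,\qquad\dot v=\lambda_0+v\,Eb+w,\tag{13}$$
$$\dot z=F,\qquad v=0.\tag{14}$$
Both preserve $\tilde H_u$, and both give $\dot x=-g^{(1)}$, $\ddot x=-g^{(2)}$ and $x^{(3)}=av$. The measure $d\nu$ vanishes inside pieces (13) and has density $-(\lambda_0+w)$ inside pieces (14). Its atoms are the jumps of $v$.

*Step 2: construction near $\tau$.* Suppose that $W\ne\mathsf T$, and let $d=d(W)$. For small $\varepsilon>0$, put $t=\tau+\varepsilon s$ and $t_\pm=\tau\pm\varepsilon$. For an unknown polynomial $Q$ of degree less than $d$, define
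$$
\begin{array}{llll}
\omega:=\varepsilon^{d}, & \kappa:=\lambda_k(\bar z(\tau))/k!, & w:=\omega\,Q(s), & \text{if } d=k,\\[2pt]
\omega:=\varepsilon^{d+1/2}, & \kappa:=\sigma(W), & w:=\omega\,(\kappa s^d+Q(s)), & \text{if } d<k .
\end{array}
$$
By admissibility, $\sigma(W)\kappa>0$. As $\varepsilon\to0$ with $Q$ bounded, $w\to0$ in $C^\infty(J)$. Moreover, uniformly for bounded $s$ and $Q$,
$$(\lambda^b+w)/\omega-(\kappa s^d+Q(s))\to0.\tag{15}$$

Introduce further unknowns $V_1,\dots,V_{N-1}$, and an unknown $\xi$ if $W$ begins with $\mathsf T$. Set $\xi=0$ otherwise. Let $z(t_-)$ be the image of $z^b(t_-)$ under the flow of $E$ for time $\omega\varepsilon^2\xi$. Then solve (14) while $s\in S$, and solve (13) in the $i$th gap, starting there from $v=\omega\varepsilon V_i$. On $[-1,1]$ define
$$Z:=\frac{z-z^b}{\omega\varepsilon^2},\qquad V:=\frac v{\omega\varepsilon},\qquad X:=\frac{x}{\bar a\,\omega\varepsilon^4}.$$
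With primes denoting derivatives in $s$, we have
$$Z'=VE(z)+O(\varepsilon|Z|),\qquad X'''=\frac{a(z)}{\bar a}V,$$
and, in the gaps,
$$V'=\frac{\lambda^b+w}\omega+O(\varepsilon^2|Z|+\varepsilon|V|).$$
Since $E$ does not move $y$ and $Eg^{(2)}=-a$, we have $X(-1)=X'(-1)=0$ and $X''(-1)=\xi(1+o(1))$.

Let the unknowns range over a bounded set. By Gronwall's lemma, the solution exists for small $\varepsilon$, and $Z,V$ remain bounded. By (15), $X$ converges, uniformly in the unknowns, in $C^2([-1,1])$ and in $C^3$ on each closed gap. The limit $X^0$ is the $C^2$ function determined by the following conditions:

- its initial data at $s=-1$ are $(0,0,\xi)$;
- its third derivative vanishes inside $S$;
- in the $i$th gap, its fourth derivative is $\kappa s^d+Q$, and its third derivative at $\alpha_i^+$ is $V_i$.

We impose the equations $X(\beta_i)=X'(\beta_i)=0$ for all $i$. At each triple end $\beta_i$ we also impose
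$$X''(\beta_i)=\begin{cases}\varepsilon&\text{if $\beta_i$ is isolated in $S$},\\0&\text{otherwise.}\end{cases}$$
There are $3N-4+e_+$ equations. The number of unknowns is $d+(N-1)+(1-e_-)$, which is the same. For $W=\mathsf B$ there is nothing to solve.

Write the equations as $\Phi_\varepsilon(\zeta)=0$, where $\zeta$ is the vector of unknowns. The maps $\Phi_\varepsilon$ are continuous and converge locally uniformly to an affine map $\Phi_0$. The equation $\Phi_0=0$ is equivalent to the system of Lemma 4.3. It thus has a unique solution $\zeta^*$, and the linear part $\mathcal L$ of $\Phi_0$ is invertible.

For small $\varepsilon$, the map $\zeta\mapsto\zeta-\mathcal L^{-1}\Phi_\varepsilon(\zeta)$ sends any given closed ball centered at $\zeta^*$ into itself. By Brouwer's theorem, $\Phi_\varepsilon$ has zeros $\zeta_\varepsilon\to\zeta^*$. We use these values from now on, and let $P$ be the polynomial of Lemma 4.3.

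By construction, $X=0$ on $S$. At every end of a gap we have $X=X'=0$ and, for small $\varepsilon$, $X''\ge0$. By Lemma 4.3(a) and convergence in $C^3$, on fixed one-sided neighborhoods within the gaps,

- $X''>0$ near a double end;
- $X'''>0$ near a triple left end;
- $X'''<0$ near a triple right end.

So $X>0$ in the gaps near their ends. It is positive in the rest of the gaps by uniform convergence.

The same signs show that $v$ jumps upward at every junction in $(t_-,t_+)$. Also $\ddot x>0$ at the isolated points of $\tau+\varepsilon S$. On the arcs, $d\nu$ has density $-\omega(P+o(1))>0$, by Lemma 4.3(b).

If $W=\mathsf T$, we replace this step by the following choice: $w=0$, $t_-=t_+=\tau$, and $z(\tau)$ is the image of $\bar z(\tau)$ under the flow of $E$ for time $\varepsilon$. Then $x(\tau)=\dot x(\tau)=0<\ddot x(\tau)$.

*Step 3: continuation to $J$.* Suppose that the right side of $\tau$ is active, so that $W$ ends with $\mathsf B$. Continue by (14). Then $x=0$ and $z-z^b=O(\omega\varepsilon^2)$ on $[t_+,\tau+2\delta]$.

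By Lemma 4.3(b), there is $c>0$, depending only on $P$, such that $P(s)\le-4cs^d$ for $s\ge1$. For small $\varepsilon$ we therefore have $\kappa s^d+Q(s)\le-3cs^d$ for all $s\geq1$. If $d<k$, we use $\lambda^b\le0$. If $d=k$, we use Taylor's formula, which gives $|\lambda^b/\omega-\kappa s^d|\le C\delta s^d$, and we take $\delta\le c/C$. In both cases
$$(\lambda^b+w)/\omega\le-2c\quad\text{on }[t_+,\tau+2\delta].$$
So the density of $d\nu$ is at least $c\,\omega$ there, for small $\varepsilon$.

Suppose instead that the right side is free. Since $\bar x\geq0$ vanishes at $\tau$ together with its first two derivatives, $\bar v(\tau^+)\ge0$. Fix a small $\vartheta>0$, and continue by (13) from $t_+$ with initial value $v=\bar v(\tau^+)+\vartheta$.

As $\varepsilon\to0$, this solution converges with all derivatives to the solution $(z^\vartheta,v^\vartheta)$ of (13) with $w=0$ and initial value $(\bar z(\tau),\bar v(\tau^+)+\vartheta)$ at $\tau$. For $\vartheta=0$ the latter is the reference solution. By Gronwall's lemma, $(z^\vartheta,v^\vartheta)$ differs from it by $O(\vartheta)$.

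Hence $(x^\vartheta-\bar x)^{(3)}$ equals $\bar a\vartheta$ at $\tau^+$ and has derivative $O(\vartheta)$. For $\delta$ small, independently of $\vartheta$, it follows that
$$x^\vartheta(t)\ge\bar x(t)+\bar a\vartheta(t-\tau)^3/12>0\quad\text{on }(\tau,\tau+2\delta].$$
Moreover $(x^\vartheta)^{(3)}(\tau)>0$. Since $x(t_+)=\dot x(t_+)=0\le\ddot x(t_+)$, we get, for small $\varepsilon$, that $x>0$ on an interval of fixed length after $t_+$. By uniform convergence, $x>0$ on the rest of $(t_+,\tau+2\delta]$.

The left side is symmetric. If it is active, we use $P(s)\le-4c|s|^d$ for $s\le-1$. If it is free, we solve (13) backward from $v=\bar v(\tau^-)-\vartheta<0$. Since $v=O(\omega\varepsilon)$ on $(t_-,t_+)$, the jump of $v$ at $t_\pm$ is positive on each free side. For $W=\mathsf T$, the single jump is at least $2\vartheta$.

Let now $\vartheta\to0$, choosing $\varepsilon$ small enough for each $\vartheta$. We obtain a sequence of local extremals with the properties (ii) and (iii). Along it, $w\to0$ in $C^\infty(J)$ and $z\to\bar z$ uniformly on $J$. On $R:=\{\delta\le|t-\tau|\le2\delta\}$, the functions $u,y,p$ and the density of $d\nu$ are smooth, and they converge in $C^\infty(R)$ to their reference values.

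*Step 4: gluing.* Let $\chi$ be smooth, with $0\le\chi\le1$, supported in the interior of $J$ and equal to $1$ near $[\tau-\delta,\tau+\delta]$. Set
$$(\hat u,\hat y,\hat p):=\chi\,(u,y,p)+(1-\chi)(\bar u,\bar y,\bar p),\qquad d\hat\eta:=\chi\,d\nu+(1-\chi)\,d\bar\eta .$$
With $f$, $g_y$ and the derivatives of $H$ evaluated at $(\hat u,\hat y,\hat p)$, define
$$\psi_0:=\chi w,\qquad\psi_1:=-H_u,\qquad\psi_2\,dt:=-d\hat p-(H_y+\psi_0g_y)\,dt-g_y\,d\hat\eta,$$
$$\psi_3:=\dot{\hat y}-f,\qquad\psi_4:=\chi g(y)+(1-\chi)g(\bar y)-g(\hat y).$$
By (1) and (12), $\psi_1,\dots,\psi_4$ vanish outside a fixed compact subset of the interior of $R$. By Step 3, they are smooth and tend to $0$ in $C^\infty$. So does $\psi_0$.

The state, costate and control equations of $(\mathcal P_\psi)$ hold by definition of $\psi$, and the boundary conditions are unchanged. The new constraint has the value $-\chi x-(1-\chi)\bar x\le0$. On each half of $R$, either $x=\bar x=0$, or $d\nu=d\bar\eta=0$. Hence $d\hat\eta\geq0$ is carried by the new contact set, and $(\hat u,\hat y)$ is the required stationary point. ∎

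*Proof of Corollary 4.2.* A subsequence of the $\psi^i$ lies on a smooth one-parameter family. Indeed, take bump functions $\chi_i$ with disjoint supports in $(0,1)$ and $\chi_i(2^{-i})=1$. Pass to a subsequence of the $\psi^i$ such that $\chi_i(\mu)\psi^i(t)$ has $C^i$ norm at most $2^{-i}$. Then $\sum_i\chi_i(\mu)\psi^i$ defines a stable extension of class $\infty$, with $\bar\mu=0$.

Adjoining time to the state does not change the functions $\lambda_j$ of the reference problem. So (i) follows from Theorems 3.1 and 4.1.

For (ii), if some side of $\tau$ is neither active nor free, the first alternative holds. Otherwise Theorem 4.1 applies to $\mathsf B^N$ for every $N$.

For (iii), let $\tau\in\mathcal Z$ have index $k$, and put $j=\lceil k/2\rceil$. Since $\lambda^b\le0$ on an active side, $\sigma(\tau)=-1$ if the right side is active, and $\sigma(\tau)=(-1)^{k+1}$ if the left side is active. In particular, $k$ is even at interior points of the arc. The following words, of length $j+1$, are therefore admissible and compatible:
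$$\mathsf T^j\mathsf B\ \text{ at }\tau_{en},\qquad\mathsf B\mathsf T^j\ \text{ at }\tau_{ex},\qquad\mathsf B^{j+1}\ \text{ at an interior point}.$$
By Theorem 4.1(i), the corresponding perturbations can be performed simultaneously on disjoint intervals. This gives the value (6).

In (iv), sufficiency follows from Corollary 3.2 and $(*)$. Conversely, suppose that the density vanishes at some $\tau$ in the closed arc. The words above, with $j=1$ if $k(\tau)=\infty$, occur at $\tau$ and have at least two letters. So the arc is not stable. ∎

**Example 4.4.** Take $T=2$, $\tau=1$, $\dot y_1=y_2$, $\dot y_2=u$, $g=y_1$, and
$$\ell=\tfrac12u^2+\sigma\,(t-1)^ky_1,\qquad\sigma=\pm1 .$$
The optimality system reads $x^{(4)}=\sigma(t-1)^k+d\eta$, and $\lambda_0=\sigma(t-1)^k$. For a suitable $y_0$ and a suitable linear $\phi$, it is solved by
$$\bar x=|t-1|^3+\sigma\,\frac{k!}{(k+4)!}\,(t-1)^{k+4},\qquad d\bar\eta=12\,\delta_1 .$$
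Thus $\tau$ is an essential nonreducible touch point of index $k$ and sign $\sigma$. All the problems $(\mathcal P_\psi)$ are strictly convex, so their stationary points are their unique solutions. For $k\le2$, the words occurring at $\tau$ are exactly the following.

| $k$ | $\sigma=-1$ | $\sigma=+1$ |
|---|---|---|
| 0 | T, B | T, TT |
| 1 | T, B, TT, TB | T, B, TT, BT |
| 2 | T, B, TT, TB, BT, BB | T, B, TT, TB, BT, TTT, TBT |

## 5 Application to homotopy methods

The convergence proof of the homotopy algorithm in [10] assumes that each solution has finitely many junctions (in (A4) there), and that the structure changes finitely many times ((H5) there). We show that both properties are automatic for analytic data. A stable extension is *analytic* if $\mu$ is finite-dimensional and all data are real analytic in $(u,y,\mu)$.

**Theorem 5.1.** *Let $(\bar u,\bar y)$ be a stationary point satisfying (A2)–(A3), and let $(\mathcal P^\mu)$ be an analytic stable extension. There are $N$ and $\rho>0$ such that the contact set of every $\rho$-close stationary point has at most $N$ components in $[0,T]$.*

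*Proof.* Let $\tau\in\bar I$. The ring of analytic germs at $(\bar z(\tau),\bar\mu)$ is Noetherian. Hence, for some $k$, we have $\lambda_{k+1}=\sum_{j\le k}c_j\lambda_j$ near this point, with analytic $c_j$.

By (5), the functions $h_j=\lambda_j(z)$ then satisfy the last inequality of (7). The other relations hold as in the proof of Theorem 3.1. For small $\delta$, Proposition 3.3 gives at most $2+k/2$ components in $J_\delta(\tau)\cap(0,T)$, for all close enough stationary points.

Finitely many intervals $J_\delta(\tau)$ cover $\bar I$, and they also cover the contact set of every close enough stationary point. The time $T$ adds at most one component. ∎

For the next result we use the structure $\mathbb R_{\rm an}$; see [8]. Its *definable* sets include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes in their domains. They are closed under finite Boolean operations, products and projections.

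We also use analytic cell decomposition. For a definable set $\mathcal K\subset\mathbb R^2$, it divides the first axis into finitely many points and open intervals. Over each of these intervals, there are finitely many strictly ordered analytic functions such that $\mathcal K$ is a union of some of their graphs and some of the bands that they delimit.

**Theorem 5.2.** *Let $(\mathcal P^\mu)$ be an analytic family satisfying (A0)–(A1), for $\mu$ in a neighborhood of $[0,1]$. Let $(u^\mu,y^\mu)$, $0\le\mu\le1$, be stationary points satisfying (A2)–(A3), with $\mu\mapsto u^\mu$ continuous in $L^\infty$. Assume local uniqueness: for each $\bar\mu\in[0,1]$ there is $\rho>0$ such that, for $\mu\in[0,1]$ near $\bar\mu$, $u^\mu$ is the only stationary control of $(\mathcal P^\mu)$ with $\|u-u^{\bar\mu}\|_\infty<\rho$.*

*Then there are $0=\mu_0<\dots<\mu_l=1$ such that, on each $(\mu_{i-1},\mu_i)$, the word of $(u^\mu,y^\mu)$ on $(0,T)$ is finite and constant, and its junction times are analytic in $\mu$.*

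*Proof.* By Lemma 2.1 and compactness, $z^\mu(t)$ is continuous in $(\mu,t)$, and $|\eta^\mu|\le C$ for some $C$. By Theorem 5.1, the number of contact components is at most some $N$ independent of $\mu$.

Outside the contact set, $Y=(z,\eta,\mu)$ follows the analytic vector field $\mathcal V_0=(A+\eta E,0,0)$. Inside boundary arcs it follows $\mathcal V_1=(A+\eta E,-\lambda_0,0)$. These pieces stay, respectively, in the compact sets
$$C_0:=\{(z^\mu(t),\eta,\mu):\ \mu\in[0,1],\ t\in[0,T],\ |\eta|\le C\},\qquad C_1:=C_0\cap\{g^\mu(y)=0\}.$$
By (A2)–(A3), $C_j$ lies in the domain of $\mathcal V_j$.

Consider the pairs $(Y,t)$, with $0\le t\le T$, such that the orbit of $Y$ under $\mathcal V_j$ stays in $C_j$ on $[0,t]$. They form a compact subset of the open domain of the flow. Cover it by finitely many compact boxes in that domain. The flow restricted to their union is definable.

A *candidate* consists of a value of $\mu$, a subdivision of $[0,T]$ into at most $2N+1$ intervals, and for each interval a label $j\in\{0,1\}$ and an initial point $(z,\eta,\mu)$. We require the restricted flow of $\mathcal V_j$ from this point to be defined throughout the interval. A candidate determines functions $z$ and $\eta$, with $\eta$ right-continuous and $\eta(T):=0$. They are definable jointly in $t$ and in the finitely many parameters of the candidate.

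A candidate represents a stationary point with its multipliers if and only if:

- $z$ is continuous, $y(0)=y_0^\mu$, $q(T)=\phi^\mu_y(y(T))$ and $\theta(T)=0$;
- $\tilde H_u=0$ and $g^\mu(y)\le0$ on $[0,T]$;
- $\eta$ is nondecreasing on $[0,T]$, and locally constant where $g^\mu(y)<0$.

These conditions are definable. Every point of the path is represented by such a candidate. In particular, each $u^{\bar\mu}$ is a definable function of $t$.

Add the definable condition $\|u-u^{\bar\mu}\|_\infty<\rho$. For $\mu$ near $\bar\mu$, local uniqueness shows that the remaining candidates represent exactly $(u^\mu,y^\mu)$. By projection, the set
$$\mathcal K:=\{(\mu,t)\in[0,1]\times(0,T):\ g^\mu(y^\mu(t))=0\}$$
is definable over a neighborhood of each $\bar\mu$. By compactness it is definable, and analytic cell decomposition gives the conclusion. ∎

In the setting of [10], continuity and local uniqueness of the path come from the strong second-order sufficient condition, through [9, Th. 4.3]. Hypothesis (H5) can therefore be omitted from [10, Prop. 7.3] when the data are analytic.

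## 6 Remarks

**Remark 6.1.** Corollary 4.2 refers to all smooth time-dependent perturbations. A particular family may produce only some of the admissible words. In [10, Example 4.6], the optimality system is $x^{(4)}=\mu_1+d\eta$, so the index is infinite at $\mu_1=0$. Yet Proposition 3.3 applies to this family with $k=0$ and $h_0\equiv\mu_1$. Locally, its only nonempty words are $\mathsf T$, $\mathsf B$ and $\mathsf{TT}$.

**Remark 6.2.** At a point of finite index, Theorem 3.1 gives the finite list of structures that a homotopy method has to examine. We have not constructed a well-posed shooting formulation for each transition. The singularity of the shooting Jacobian when a touch point splits [10, Rem. 8.4] is not addressed here, and the algorithm of [10] still needs its other hypotheses.

**Remark 6.3.** The counting argument is specific to a single constraint of second order. It uses the fact that $x^{(3)}$ passes from negative to positive values in each gap, so that it must decrease between gaps, against the sign of $d\eta$. For constraints of third order, touch points can accumulate even with analytic data [13].

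## References

[1] F. Albrecht and I. D. Berg, Geodesics in Euclidean space with analytic obstacle, *Proc. Amer. Math. Soc.* 113 (1991), 201–207.

[2] P. Boieri and F. Gastaldi, Deflection of a partially supported elastic beam subjected to non uniform load, *Meccanica* 20 (1985), 59–70.

[3] J. F. Bonnans and A. Hermant, Well-posedness of the shooting algorithm for state constrained optimal control problems with a single constraint and control, *SIAM J. Control Optim.* 46 (2007), 1398–1430.

[4] J. F. Bonnans and A. Hermant, Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods, *ESAIM Control Optim. Calc. Var.* 14 (2008), 825–863.

[5] J. F. Bonnans and A. Hermant, Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009), 561–598.

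[6] A. E. Bryson, W. F. Denham and S. E. Dreyfus, Optimal programming problems with inequality constraints I: necessary conditions for extremal solutions, *AIAA J.* 1 (1963), 2544–2550.

[7] G. Cimatti, The constrained elastic beam, *Meccanica* 8 (1973), 119–124.

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[9] A. Hermant, Stability analysis of optimal control problems with a second-order state constraint, *SIAM J. Optim.* 20 (2009), 104–129. Statements are numbered as quoted in [10].

[10] A. Hermant, Homotopy algorithm for optimal control problems with a second-order state constraint, *Appl. Math. Optim.* 61 (2010), 85–127. Numbering follows INRIA Research Report 6626.

[11] K. Malanowski and H. Maurer, Sensitivity analysis for optimal control problems subject to higher order state constraints, *Ann. Oper. Res.* 101 (2001), 43–73.

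[12] H. Maurer, *On the minimum principle for optimal control problems with state constraints*, Schriftenreihe des Rechenzentrums 41, Universität Münster, 1979.

[13] H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* 31 (1980), 85–99.

[14] H. J. Sussmann, A bang-bang theorem with bounds on the number of switchings, *SIAM J. Control Optim.* 17 (1979), 629–651.

[15] E. Trélat and D. Mortari, State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents, arXiv:2611.13047, 2026.
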